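# Sharp comparison of vehicle-by-vehicle and Wasserstein distances between traffic histories on acyclic road networks

Claude

*Autonomous unpublished manuscript*

**Summary.** Two runs of the first-order Follow-the-Leader model can be compared vehicle by vehicle (distance $D_p$) or through the Wasserstein distance $W_p$, which ignores identities. Cristiani and Saladino proved that the two distances coincide on a single road, and showed that this fails after a merge. We determine how large $D_p$ can be when $W_p\le\varepsilon$ during the whole evolution. We assume the linear velocity law, a network without directed cycles, prescribed paths, and the same initial order of the vehicles on each road. Mass, time, speeds and initial positions obey a fixed, sufficiently large bound. In the many-particle limit the worst case has exact order $\varepsilon$ if there is no merge, and $\varepsilon^{1/(p+1)}$ if a merge is followed by a diverge or the network is not a tree. On all other networks, including the simple merge, the order is $\varepsilon^{p/(p+1)}$ for $1\le p<2$, $\varepsilon^{2/3}|\log\varepsilon|^{1/2}$ for $p=2$, and $\varepsilon^{(p+2)/(2p+2)}$ for $2<p<\infty$.

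## 1. Introduction

This paper is concerned with the information that anonymous traffic states carry about individual vehicles. We ask how far a vehicle can be from itself in two runs of a microscopic model whose mass distributions are close at all times.

On a single road the picture is fairly complete. Colombo and Rossi [2] and Di Francesco and Rosini [3] derived the Lighthill–Whitham–Richards (LWR) model from the Follow-the-Leader (FtL) model. Forcadel and Salazar [4] treated such limits through Hamilton–Jacobi equations. Hölder estimates for individual trajectories in an LWR flow were obtained by Colombo and Marson [5], Fjordholm et al. [6], and Dashti and Duong [7]. Bressan et al. [8] proved a Hölder estimate for arrival times.

On networks, Cristiani and Sahu [9] introduced the FtL model used here and studied its limit path by path. Cardaliaguet and Forcadel [10] derived a junction condition for a bifurcation, and Cardaliaguet [11] did so for a merge with a traffic light. Briani et al. [12] used the Wasserstein distance for the sensitivity analysis of LWR networks.

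Our starting point is the paper by Cristiani and Saladino [1]. They prove that on a single road the vehicle-by-vehicle distance $D_p$ equals $W_p$, and they give two counterexamples on a merge. In the *soft* one the discrepancy disappears as the vehicles shrink. In the *hard* one it persists, so that $D_p$ cannot be controlled by the value of $W_p$ at the same time.

In the hard counterexample, however, the two runs are far apart in $W_p$ before the vehicles merge. This suggests comparing whole histories. Under the assumptions of Section 3, which hold in both counterexamples of [1], we show that the history of $W_p$ does control $D_p$, and we find the optimal modulus for every acyclic network and every finite $p$. The main points are the following.

- A Hölder estimate holds on every acyclic network, for every number of vehicles, up to an error that vanishes with the vehicle length. Hence no hard counterexample can keep $W_p$ small at all times.
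- A single merge already rules out a Lipschitz estimate. Two short queues of different lengths can survive at the junction and shift the rank of every vehicle passing through it.
- For $p>1$, a diverge placed after a merge makes the exponent strictly worse.

We do not use a junction condition for the limit model. Two ideas are borrowed: tracking first-in-first-out traffic by cumulative counts, which is classical (see Newell [13]), and exchanging the data on two incoming roads, which comes from Example 1 of [1].

Section 2 collects the tools. Section 3 introduces the distance between histories and states the main result. Section 4 treats general networks, and Section 5 treats trees in which no diverge follows a merge. Section 6 contains the conclusions.

## 2. Ingredients

### 2.1 FtL model on networks

A network $\mathcal N$ is a finite connected directed graph without directed cycles. A road $e$ is identified with $[0,L_e)$, so a vehicle located at a junction belongs to the road it is entering. Roads leading to a destination are half-lines. A junction is a *merge* if it has at least two incoming roads and a *diverge* if it has at least two outgoing roads; it may be both. Junctions with exactly one incoming and one outgoing road are erased. We set $L=\min\{1,\min_eL_e\}$, and $d\ge1$ bounds the number of roads entering a junction.

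There are $n$ vehicles of length and mass $\ell\le L/20$, each with a prescribed path from an origin to a destination. The *gap* $g_u$ of a vehicle $u$ is the distance along its path to the next vehicle, and is $+\infty$ if there is none. As in [1, 9], the position of $u$ along its path satisfies

$$\dot y_u=w(g_u),\qquad w(g)=v_{\max}\,(1-\ell/g)_+ .\tag{1}$$

Initially, vehicles on the same road are at least $\ell$ apart. Vehicles entering a road simultaneously are ordered by a fixed priority among the incoming roads.

System (1) is Lipschitz between crossings of junctions, and there are finitely many crossings. It therefore has a unique solution, which we call a *run*. By induction from the destinations, every vehicle eventually reaches the last road of its path. Since $w$ vanishes on $[0,\ell]$, the following holds.

**(P)** There is no overtaking on a road. A vehicle can enter a road only when all vehicles already on it are at least $\ell$ from the entrance. Two vehicles on a road are at least $\ell$ apart unless the rear one is at the entrance, where there are at most $d$ vehicles.

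The *users* of $e$ are the vehicles whose path contains $e$ and which start on $e$ or before it. They are *ranked* in the order in which they travel along $e$. For a user $u$, let $x_e(u,t)$ be its coordinate on $e$, extended by $0$ before it enters and by $L_e$ after it leaves. We define

$$S_e(t,x)=\{u:\ u\text{ has entered }e\text{ by time }t,\ x_e(u,t)\ge x\},\qquad N_e^\ell=\ell\,\#S_e ,$$

where vehicles starting on $e$ count as having entered.

When only one run is involved, we rescale time so that $v_{\max}=1$. We will repeatedly use the fact that a minimum of finitely many Lipschitz functions has, almost everywhere, the derivative of any function attaining it.

**Lemma 1.** *Let $z$ be the coordinate along the path of a vehicle $b$. Let $Y>z_b(t_0)$, with no diverge in $(z_b(t_0),Y]$. Let $k$ be the number of vehicles, $b$ included, which at some time in $[t_0,t]$ lie on this path before $Y$ and not behind $b$. Then for every $\gamma>1$*

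$$z_b(t)\ge\min\{Y,\ z_b(t_0)+(1-1/\gamma)(t-t_0)\}-\gamma\ell k .$$

*Proof.* At each time, number the vehicles counted so far $1,2,\dots$ from the front. Let $\zeta_j$ be the position of the $j$-th one, frozen when it reaches $Y$. Put $\zeta_0=Y$ and $F=\min_{j\ge0}(\zeta_j+\gamma\ell j)$.

If $F<Y$, a minimizer has $j\ge1$ and $\zeta_{j-1}-\zeta_j\ge\gamma\ell$, so $\dot F\ge1-1/\gamma$. A vehicle that joins the line takes the number of a vehicle behind it, and the subsequent numbers increase. This does not decrease $F$. Finally, $F(t_0)\ge z_b(t_0)$ and $F(t)\le z_b(t)+\gamma\ell k$. ∎

### 2.2 LWR model

Let $f(\rho)=\rho(1-\rho)$, and let $N$ be a Lipschitz viscosity solution of

$$\partial_tN=f(-\partial_xN)\qquad\text{in }(0,\infty)\times(0,L_e).\tag{2}$$

Then $\rho=-\partial_xN$ is an entropy solution of the LWR equation. We use the following classical facts; see [14, Chap. 11] and [15].

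**(F1)** For $t>0$, $\rho(t,\cdot)$ has one-sided limits in $(0,L_e)$, and $\rho(t,x-)\le\rho(t,x+)$. We call $(t,x)$ *regular* if the two limits agree.

**(F2)** From a regular point with density $r$, the segment with slope $\dot x=1-2r$ runs backward to the boundary of the domain. All its points in the open domain are regular with density $r$, and $N$ grows along it at rate $r^2$. We call it a *characteristic*. In particular, characteristics with different densities do not meet in the open domain.

**(F3)** For $s<t$, up to the boundary,

$$N(t,x)\le N(s,y)+\frac{(t-s-x+y)^2}{4(t-s)},$$

with equality along characteristics.

**(F4)** Two solutions ordered on the bottom and lateral sides of a rectangle are ordered inside it. A minimum of finitely many affine solutions is a solution.

### 2.3 Relation between scales

We only need the limit inside each road. The argument is the usual one for monotone schemes [16, 4].

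**Lemma 2.** *Consider runs with $\ell\to0$ and $n\ell$ bounded. Along a subsequence, each $N_e^\ell$ converges locally uniformly, up to the boundary, to a Lipschitz viscosity solution $N_e$ of (2) with $0\le\rho_e\le1$.*

*Proof.* By (P) and the speed bound, $N_e^\ell$ is uniformly Lipschitz up to an error $O(\ell)$. This gives compactness and $0\le\rho_e\le1$.

Let $\phi$ be smooth, let $N_e-\phi$ have a strict local extremum at an interior point, and put $r=-\phi_x$ there. The function $N_e$ is nondecreasing in $t$ and nonincreasing in the direction $(1,1)$. Hence $0\le\phi_t\le r\le1$, which settles the case $r=0$.

Let $r>0$. The function $N_e^\ell-\phi$ has a nearby extremum; in the case of a minimum we use the lower semicontinuous version of $N_e^\ell$. Since $N_e^\ell$ is piecewise constant, the extremum lies on the trajectory of a vehicle $u$.

At a maximum, comparison with the points between $u$ and the next vehicle gives $\ell/g_u\ge r-o(1)$. Differentiating from the left along the trajectory gives $\phi_t\le r\dot y_u+o(1)\le f(r)+o(1)$. At a minimum, either $g_u$ stays bounded away from zero or we compare with the next vehicle. In both cases $\ell/g_u\le r+o(1)$, and the opposite inequality follows. ∎

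## 3. Comparing traffic histories

Fix $R\ge1$. Two runs $\flat$ and $\sharp$ form an *admissible pair* if the following conditions hold.

- They involve the same vehicles, with the same length and the same paths.
- $n\ell\le R$, the speeds $v^\flat_{\max},v^\sharp_{\max}$ lie in $[1/R,R]$, and every vehicle starts within distance $R$, along its path, of its origin.
- **(H)** Each vehicle starts on the same road in both runs, and the vehicles starting on a given road are in the same order.

On a single road, (H) is the labelling convention of [1]. Without it one could exchange two platoons on the same road and leave the mass distribution unchanged until they reach a diverge.

Let $\mathcal D_{\mathcal N}$ be the shortest-path distance on $\mathcal N$, regardless of road directions. Following [1], for $1\le p<\infty$ we set

$$D_p(t)^p=\ell\sum_u\mathcal D_{\mathcal N}\big(y^\flat_u(t),y^\sharp_u(t)\big)^p,\qquad W_p(t)^p=\min_{\pi}\ \ell\sum_u\mathcal D_{\mathcal N}\big(y^\flat_u(t),y^\sharp_{\pi(u)}(t)\big)^p,$$

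where $\pi$ ranges over the permutations of the vehicles. Clearly $W_p\le D_p$. The best converse in the many-particle limit is described by

$$\omega_p(\varepsilon)=\limsup_{\ell\to0}\ \sup\Big\{D_p(t_f):\ \text{admissible pairs},\ 0\le t_f\le R,\ \sup_{0\le t\le t_f}W_p(t)\le\varepsilon\Big\}.$$

We divide the networks into three types.

- **Type I:** there is no merge.
- **Type II:** the underlying undirected graph is a tree, there is a merge, and no path meets a diverge at or after a merge.
- **Type III:** all other networks.

**Theorem 1.** *Let $\mathcal N$ have no directed cycles, let $R\ge R_0(\mathcal N)$ be large enough, and let $1\le p<\infty$. As $\varepsilon\to0$,*

$$\omega_p(\varepsilon)\asymp\begin{cases}\varepsilon&\text{type I},\\[1mm] \varepsilon^{p/(p+1)}&\text{type II},\ p<2,\\[1mm] \varepsilon^{2/3}\,|\log\varepsilon|^{1/2}&\text{type II},\ p=2,\\[1mm] \varepsilon^{(p+2)/(2p+2)}&\text{type II},\ p>2,\\[1mm] \varepsilon^{1/(p+1)}&\text{type III}.\end{cases}$$

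*The lower bounds are attained with $v^\flat_{\max}=v^\sharp_{\max}=1$.*

The constants in $\asymp$, and the constants $C,c>0$ below, depend only on $\mathcal N,R,p$.

*Remark 1.* The merge studied in [1] is of type II. On it the optimal modulus is $\varepsilon^{1/2}$ for $p=1$, and the exponent is largest at $p=2$.

The single-road identity of [1] enters through the next lemma. For a user $u$ of $e$, let $\psi_eu$ be the vehicle whose rank on $e$ in $\sharp$ equals the rank of $u$ in $\flat$.

**Lemma 3.** *If $\mathcal N$ is a tree and the pair is admissible, then for every road $e$ and time $t$*

$$\ell\sum_{u\text{ user of }e}\big|x_e^\flat(u,t)-x_e^\sharp(\psi_eu,t)\big|^p\le W_p(t)^p .$$

*Proof.* The nearest-point projection onto the closure of $e$ is 1-Lipschitz, so it does not increase $W_p$. It sends each user to $x_e$. It sends every other vehicle to an endpoint of $e$, the same in both runs by (H). On a line the monotone matching is optimal. This matching pairs the users by rank and leaves the other vehicles in place. ∎

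## 4. Comparing distances on a general network

### 4.1 Upper bounds

**Theorem 2.** *Consider an admissible pair and $t_f\le R$.*

*(i) If $W_p\le\varepsilon$ on $[0,t_f]$, then $D_p(t_f)^p\le C\big(\varepsilon^{p/(p+1)}+\ell\big)$.*

*(ii) If $\mathcal N$ is of type I, then $D_p(t_f)\le C\,W_p(t_f)$.*

*Proof.* (i) Put $\kappa=\varepsilon^{p/(p+1)}+\ell$. At any time $t\le t_f$, an optimal matching moves a mass at most $\varepsilon^p/\kappa^p\le\kappa$ farther than $\kappa$. By (P), the mass within distance $\kappa$ of a point is at most $C\kappa$. Hence the masses that the two runs place in any interval of a road differ by at most $C\kappa$.

Write $A\approx B$ if $\ell\,\#(A\triangle B)\le C\kappa$. We prove, by induction from the origins, that

$$S_e^\flat(t,x)\approx S_e^\sharp(t,x)\qquad\text{for all }x\text{ and all }t\le t_f.\tag{3}$$

The set $S_e(t,0)$ consists of the vehicles starting on $e$ and of the users of $e$ that have left one of the preceding roads. So (3) holds for $x=0$, by (H) and the induction hypothesis.

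For general $x$, the set $S_e(t,0)\setminus S_e(t,x)$ consists of the vehicles in $[0,x)$. The masses of the two sets in (3) therefore differ by at most $C\kappa$. Since $S_e^\sharp(t,x)$ is an initial segment of the $\sharp$-ranking, it suffices to show that $S_e^\flat(t,x)\approx A$ for some initial segment $A$ of that ranking.

If all vehicles of $S_e^\flat(t,x)$ start on $e$, this follows from (H). Otherwise let $s\le t$ be the time at which the last of them entered $e$. At most $d$ vehicles enter together, so

$$S_e^\flat(t,x)\approx S_e^\flat(s,0)\approx S_e^\sharp(s,0).$$

This proves (3). All vehicles remain in a bounded region, so

$$D_p(t_f)^p\le CD_1(t_f)\le C\sum_e\int_0^{\min\{L_e,\,R+R^2\}}\ell\,\#\big(S_e^\flat\triangle S_e^\sharp\big)(t_f,x)\,dx\le C\kappa .$$

(ii) A network of type I is a tree. The ranking on each road lists first the vehicles starting there, and then the other users in their order on the unique preceding road. By (H) and induction, $\psi_e$ is the identity. Now apply Lemma 3 to each road and use Minkowski's inequality. ∎

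### 4.2 Examples

Translating a platoon along one road gives $D_p(0)=W_p(0)$, which proves the lower bound for type I. The next two examples prove it for type III. In both, $\ell\le\delta\le L/20$ and $m=\lfloor\delta/\ell\rfloor$.

**Example 1** (a merge followed by a diverge). Choose a merge $J$ and a subsequent diverge $J'$ as close as possible along a path. They either coincide or are joined by one road. Let $\Lambda\ge0$ be its length, and set $t_f=3(\Lambda+L)$. Let $e_1,e_2$ enter $J$, let $e',e''$ leave $J'$, and let $z$ be the signed distance from $J$ along the paths.

In the run $\flat$, place $a_i$ on $e_1$ at $z=-\delta-i\ell$ and $b_i$ on $e_2$ at $z=-8\delta-i\ell$, for $0\le i\le m$. Beyond $J$, the vehicles $a_0,b_0$ follow a common path through $e''$, and all the others follow a common path through $e'$. On the first of these paths put a jam of $k=\lceil3t_f/\ell\rceil$ further vehicles following it, at distances $\frac32\ell,\frac52\ell,\dots$ beyond $J'$. The run $\sharp$ is obtained by exchanging the initial values of $z$ for $a_i$ and $b_i$.

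*The jam has room for only one more vehicle.* Let $q_j$ be the displacement of its $j$-th vehicle from the front. Then $\dot q_1\le1$ and $\dot q_j\le q_{j-1}/\ell$, so up to time $t_f$

$$q_k\le\ell\,\frac{(t_f/\ell)^k}{k!}\le\ell\,(\mathrm e/3)^k\le\ell/4 .$$

The first vehicle to enter $e''$ thus stays within $\frac34\ell$ of the entrance. By (P), no second one can enter.

*The first platoon passes.* In $\flat$, the vehicle $a_0$ has speed at least $1/3$ until it enters $e''$. As long as no $b_j$ has got in front of an $a_i$, induction on $i$ gives

$$z_{a_i}(t)\ge\min\{\Lambda+L/2,\ t/3-\delta\}-\tfrac32\ell i,\qquad1\le i\le m.$$

Indeed, a vehicle touching this barrier has gap at least $\frac32\ell$, hence speed at least $1/3$. So all the $a_i$ cross $J$ by time $7.5\,\delta$, before $b_0$ can reach it, and the bound holds up to $t_f$.

At time $t_f$ the vehicles $a_1,\dots,a_m$ are at least $L/4$ beyond $J'$, while $b_0$ and all vehicles behind it are still before $J'$. In $\sharp$ the roles are exchanged. Hence $D_p(t_f)^p\ge c\delta$.

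By symmetry, the two mass distributions differ only on $e_1\cup e_2$. The mass there is at most $4\delta$ and lies within $9\delta$ of $J$. Thus $W_p^p\le C\delta^{p+1}$ on $[0,t_f]$, and $\omega_p(\varepsilon)\ge c\,\varepsilon^{1/(p+1)}$.

**Example 2** (a network which is not a tree). Orient a cycle of the underlying undirected graph. On each of its roads put a platoon of $m$ vehicles. In $\flat$ place it within $2\delta$ of the first endpoint for this orientation, and in $\sharp$ within $2\delta$ of the second. In both runs there is exactly one platoon near each vertex of the cycle. So $W_p(0)^p\le C\delta^{p+1}$, while $D_p(0)^p\ge c\delta$.

Unlike Examples 1 and 3, this example uses the fact that the definition of $\omega_p$ allows arbitrarily short observation times.

## 5. Comparing distances on a network of type II

Throughout this section $\mathcal N$ is of type II. Every merge then has a single outgoing road, and every junction downstream of a merge is a merge.

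Since $\mathcal N$ is a tree, there is a function $z$ on it that increases at unit rate along every road. When discussing a merge $J$, we normalize $z(J)=0$ and call $e$ its outgoing road. The first vehicle on an incoming road is called its *head*. All heads at $J$ follow the same vehicle, so they solve the same scalar ODE. Therefore

$$\text{a head that is strictly ahead of another head crosses }J\text{ strictly before it.}\tag{4}$$

### 5.1 Upper bound

We first show that two vehicles which are close at a merge remain close. Until the end of Proposition 1 we consider single runs satisfying the bounds of Section 3, rescaled so that $v_{\max}=1$, on the time interval $[0,T]$ with $T=R^2$.

**Lemma 4.** *Let $\ell\le h\le c$. Let $a,b$ be users of $e$ with $z_a(s)\le h$ and $-h\le z_b(s)<0$. Then $z_a\le Ch$ until $b$ crosses $J$.*

*Proof.* Let $t\ge s$ precede the crossing of $b$. Let $u_1,\dots,u_k=b$ be the vehicles from the head to $b$ on the road of $b$ at time $s$. Then $k\ell\le2h$. In this proof "the head" is the head of that road. Let $\Theta(t)$ be the amount of time in $[s,t]$ during which its gap is at least $\frac32\ell$. We proceed in three steps.

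(A) *Bound on $\Theta$.* Let $F=\min(z_{u_i}+\frac32\ell i)$, where the minimum is over the $u_i$ that have not crossed. Crossings do not decrease $F$. A minimizer other than the head has gap at least $\frac32\ell$, so in all cases $\dot F\ge\dot\Theta/3$. Since $-h\le F\le3h$, we get $\Theta\le12h$.

(B) *Number of crossings.* Consider the interval between two consecutive crossing times at $J$. By (P), the last vehicle on $e$ moves from $0$ to at least $\ell$ during it, and so spends a time at least $\ell/2$ beyond $\ell/2$. If the head stays in $z\le-\ell$ throughout the interval, $\Theta$ grows by at least $\ell/2$. There are at most $24h/\ell$ such intervals.

Once the head is in $z>-\ell$, each other road sends at most one vehicle before it or together with it. Indeed, when such a vehicle crosses, its follower is in $z\le-\ell$, and (4) applies. So there are at most $dk$ other intervals. Altogether, at most $Ch/\ell$ vehicles cross in $(s,t]$.

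(C) *Position of $a$.* We may assume that $a$ has entered $e$ by time $t$. Number $a$ and the users behind it $0,1,2,\dots$, and put $\zeta_j=\max\{z_j,0\}$ and $G=\min_j(\zeta_j+2\ell j)$. As long as $a$ has not left $e$, we claim that

$$2\dot G\ge\dot\zeta_0-\dot\Theta .$$

This is clear if the minimizer is $j=0$. If it is a vehicle $j\ge1$ on $e$, its gap is at least $2\ell$ and $\dot G\ge1/2$. If it is a vehicle $j\ge1$ that has not entered, the last vehicle on $e$ is at least $2\ell$ beyond $J$, so $\dot\Theta=1$ and $\dot G=0$.

Choosing the first $j$ that has not entered, step (B) gives $G(t)\le Ch$. Since $G(s)\ge0$, we obtain $\zeta_0(t)\le h+2G(t)+\Theta(t)\le Ch$. For small $h$ this also shows that $a$ cannot have left $e$. ∎

The next lemma is a one-sided estimate of Oleinik type that holds up to the entrance of $e$. It says that a merge cannot create a sharp drop to low density.

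**Lemma 5.** *There is $K\ge1$ such that every limit in Lemma 2 satisfies, on the outgoing road of a merge,*

$$\rho(s,x')\le K\Big(\rho(s,x)+\frac{x-x'}{s}\Big)\tag{5}$$

*for $0<s\le T$ and all regular points with $x'<x$.*

*Proof.* Put $r_0=1/20$ and $N=N_e$.

(A) *A low density leaving $J$ forces a low density before $J$.* Suppose that a characteristic with density $r\le r_0$ issues from $(t_1,0)$, with $t_1>0$. Apply (F3) with $(t,x)$ on this characteristic, and expand at $(t_1,0)$. This gives

$$N(\tau,y)\ge N(t_1,0)+f(r)(\tau-t_1)-ry-O\big(|\tau-t_1|^2+y^2\big).\tag{6}$$

For small $\eta>0$ it follows that

$$\mu:=N(t_1,0)-N(t_1-\eta,\eta)\le2r\eta+O(\eta^2)<\eta/8 .$$

We claim that, for small $\ell$, every vehicle lying in $[-\eta/4,0)$ on an incoming road at time $t_1-\eta$ has crossed by time $t_1$. Otherwise some vehicle $b$ which is a head at time $t_1$ was in that interval. Apply Lemma 1 to $b$ on $[t_1-\eta,t_1]$, with $Y=\eta$ and $\gamma=2$. All counted vehicles except $b$ belong to $S_e(t_1,0)\setminus S_e(t_1-\eta,\eta)$. Hence $z_b(t_1)\ge\eta/4-2\mu-o(1)>0$, a contradiction.

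So the limit mass in $[-\eta/4,0)$ at time $t_1-\eta$ is at most $\mu$. Letting $\eta\to0$, we find on each incoming road $e_i$ a sequence of regular points tending to $(t_1,J)$, with densities at most $8r+o(1)<1/2$. Their characteristics run backward inside the road for a time at least $\lambda-o(1)$, where $\lambda=\min\{t_1,L\}$.

A characteristic ending at $(t_1,z)$ with density greater than $8r+|z|/(2\lambda)$ would cross them. By (F2), therefore,

$$\rho_{e_i}(t_1,z)\le8r+\frac{|z|}{2\lambda}\qquad\text{at regular points.}\tag{7}$$

(B) *Two characteristics leaving $J$.* Suppose that another characteristic, with density $r'\le r_0$, issues from $(t_2,0)$, where $t_1\le t_2\le T$. We claim that

$$r'\le C\big(r+(t_2-t_1)/t_1\big).\tag{8}$$

We may assume $t_2-t_1<L/2$. By (6) at $t_2$, the mass crossing $J$ in $(t_2,t_2+\eta]$ is at least $f(r')\eta-O(\eta^2)$. At time $t_2$ this mass lies within $\eta$ of $J$. So some incoming road has regular points $(t_2,z)$, with $z\to0$, whose density is at least $f(r')/d-o(1)$.

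By (7) at $t_2$, these densities are below $1/2$. The corresponding characteristics thus reach time $t_1$ inside the road, within $|z|+t_2-t_1$ of $J$. Now (7) at $t_1$ gives $f(r')/d\le8r+(t_2-t_1)/(2\lambda)$, which implies (8).

(C) *Conclusion.* Put $r=\rho(s,x)$ and $r'=\rho(s,x')$. We may assume $r<r_0$, $r<r'$ and $x-x'<s/8$. If $r'>r_0$, then by (F1) there is a regular point between $x'$ and $x$ with density $r_0$. Replacing $x'$ by this point costs only a factor $1/r_0$. So we may also assume $r'\le r_0$.

Let the characteristics through $x$ and $x'$ start at times $t_1$ and $t_2$. By (F2), $t_1\le t_2$, and their distance at time $t_2$ is

$$x-x'-2(r'-r)(s-t_2)\ge0 .$$

If $t_2\le s/2$, this gives (5). Otherwise the characteristic through $x'$ issues from $J$. The other has slope at least $1/2$, so $t_2-t_1\le2(x-x')$. Then $t_1>s/4$, both characteristics issue from $J$, and (8) gives (5). ∎

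**Lemma 6.** *For every $\eta>0$ the following holds for $\ell\le\ell_0(\eta)$. If $a$ is ahead of $b$, and both are on the outgoing road of a merge during $[s,t)$, with $\eta\le s\le t\le T$, then*

$$z_a(t)-z_b(t)\le\frac{C}{\sqrt s}\big(z_a(s)-z_b(s)\big)+\eta .$$

*Proof.* If the claim failed along a sequence $\ell\to0$, we could pass to the limit in the counts, the times, the two trajectories and their rescaled ranks. It therefore suffices to prove the inequality without $\eta$ for such a limit, with $0<s<t$. In the limit, $N=N_e$ has constant values $\mu_a\le\mu_b$ along $z_a$ and $z_b$. We split $I=(z_b(t),z_a(t))$ into its occupied part and its empty part.

*Occupied part.* For almost every $\mu\in(\mu_a,\mu_b)$, the equations $N(t,x)=N(s,x')=\mu$ determine regular points $x$ and $x'$, with positive densities $r$ and $r'$. We claim that

$$r'\le2Kr\sqrt{T/s}.\tag{9}$$

We may assume $r<1/2$. Along the characteristic ending at $(t,x)$ we have $N\le\mu<\mu_b\le N(s,0)$, so it cannot touch the entrance during $[s,t]$. It reaches a point $(s,\xi)$ with density $r$, and the mass in $[x',\xi]$ at time $s$ is $r^2(t-s)$.

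By (5), $\rho(s,\cdot)\ge r'/(2K)$ on the part of the road lying in $[x',x'+sr'/(2K)]$. If $\xi$ belongs to this interval, then $r'\le2Kr$. If not, $r^2T\ge s\,(r'/2K)^2$. This proves (9). By the area formula,

$$|I\cap\{\rho(t,\cdot)>0\}|=\int_{\mu_a}^{\mu_b}\frac{d\mu}{r}\le\frac{C}{\sqrt s}\int_{\mu_a}^{\mu_b}\frac{d\mu}{r'}\le\frac{C}{\sqrt s}\big(z_a(s)-z_b(s)\big).$$

*Empty part.* Let $x\in I$ be regular with $\rho(t,x)=0$, and put $\xi(\tau)=x-(t-\tau)$. It suffices to show that $\xi(s)\in[z_b(s),z_a(s)]$, because then the empty part has measure at most $z_a(s)-z_b(s)$. The upper bound follows from $\dot z_a\le1$.

Suppose that $\xi(s)<z_b(s)$, and let $\tau_0<t$ be the last time at which $\xi=z_b$. By (F2), $N=\mu_b$ along $\xi$ on $[\tau_0,t]$. So for $\tau\in(\tau_0,t)$ there is no mass in the nonempty interval $(z_b(\tau),\xi(\tau))$.

Apply Lemma 1 from time $\tau$ with $Y=\xi(\tau)$, and let first $\ell\to0$ and then $\gamma\to\infty$. Since $\ell k\to0$, the right derivative of $z_b$ at $\tau$ equals $1$. Hence $z_b(t)=x$, a contradiction. ∎

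**Proposition 1.** *For $0<h\le1$ and $\ell\le\ell_0(h)$ the following holds. Let $a,b$ be users of $e$ which start before the merge $J$. If $z_a(s)\le h$ and $z_b(s)\ge-h$, then*

$$z_a(t)-z_b(t)\le\frac{Ch}{\sqrt{s+h}},\qquad s\le t\le T.$$

*Proof.* The left side is at most $2+T$, so we may assume that $h/\sqrt{s+h}$ is small. Let $s'$ be the larger of $s$ and the crossing time of $b$. By Lemma 4 and the speed bound, $z_a\le Ch$ and $z_a-z_b\le Ch$ on $[s,s'+h]$.

If $b$ precedes $a$ on $e$, it remains ahead, and there is nothing more to prove. Otherwise we apply Lemma 6 from time $s'+h$, with $\eta=h$. It gives the required bound until $a$ reaches the next merge.

We repeat the same two steps at each subsequent merge, keeping $\eta=h$. These merges are reached at times at least $L$, so each of them costs only a constant factor. ∎

**Proof of the upper bound in Theorem 1 for type II.** For $p=1$ the bound is Theorem 2(i), so let $p>1$. Put $\delta=\varepsilon^{p/(p+1)}$, so that $\varepsilon^p=\delta^{p+1}$. Fix $H\in[\delta,H_0]$, where $H_0$ is a small constant. We use the time grid

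$$s_k=k^2H^2,\qquad h_k=s_{k+1}-s_k=(2k+1)H^2,\qquad s_k\le t_f ,$$

which satisfies $h_k/\sqrt{s_k+h_k}\le2H$.

For a user $u$ of $e$, write $E_e(u,t)=|x^\flat_e(u,t)-x^\sharp_e(\psi_eu,t)|$. Call $u$ *bad* in either of the following cases.

- $E_e(u,t_f)>H$ for some road $e$.
- In $\flat$, $u$ crosses a junction during $(s_k,s_{k+1}]$, and $E_e(u,s_k)>h_k$ for some road $e$.

By Lemma 3, the first case concerns a mass at most $C\delta^{p+1}H^{-p}$. For a given $k$, the second concerns a mass at most $C\delta^{p+1}h_k^{-p}$. For small $\ell$ this mass is also at most $Ch_k$, by (P) and the speed bound. Summing over $k$ and using $p>1$, the bad mass is at most

$$C\delta^{p+1}H^{-p}+C\sum_{k\ge0}\min\{h_k,\ \delta^{p+1}h_k^{-p}\}\le C\min\{\delta^2H^{-2},\ \delta^{p+1}H^{-2p}\}.\tag{10}$$

Now let $u$ be a vehicle that is not bad. Let $e_0,\dots,e_j$ be the roads it visits in $\flat$ up to time $t_f$, and put $u_i=\psi_{e_i}u$. By (H), $u_0=u$. We claim that

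$$z^\sharp_{u_i}(t_f)-z^\sharp_{u_{i-1}}(t_f)\le CH,\qquad1\le i\le j.\tag{11}$$

If the junction $J$ between $e_{i-1}$ and $e_i$ is not a merge, there is no merge upstream of it. Then $u_i=u_{i-1}=u$, as in Theorem 2(ii).

If $J$ is a merge, let $u$ cross it during $(s_k,s_{k+1}]$, and normalize $z(J)=0$. At time $s_k$ the vehicle $u$ is on $e_{i-1}$, within $Rh_k$ of $J$. Since it is not bad,

$$z^\sharp_{u_{i-1}}(s_k)\ge-(R+1)h_k,\qquad z^\sharp_{u_i}(s_k)\le h_k .$$

Proposition 1, applied to the run $\sharp$, gives (11) for all $\ell$ below a threshold depending on $H$.

If $j=0$ or $x^\flat_{e_j}(u,t_f)>H$, the bound on $E_{e_j}(u,t_f)$ gives $z^\sharp_{u_j}(t_f)\ge z^\flat_u(t_f)-H$. Otherwise the bound on $E_{e_{j-1}}(u,t_f)$ gives $z^\sharp_{u_{j-1}}(t_f)\ge z^\flat_u(t_f)-2H$. Together with (11), this yields $z^\flat_u(t_f)-z^\sharp_u(t_f)\le CH$.

Exchanging the two runs, we conclude that (10) bounds the mass of the vehicles displaced by more than $CH$, for each fixed $H$ and all small $\ell$. Masses and displacements are bounded, so the layer-cake formula and Fatou's lemma give

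$$\omega_p(\varepsilon)^p\le C\Big(\delta^p+\delta^2\int_\delta^{\sqrt\delta}H^{p-3}dH+\delta^{p+1}\int_{\sqrt\delta}^{\infty}H^{-p-1}dH\Big)\le C\,\Gamma_p(\delta),$$

where

$$\Gamma_p(\delta)=\begin{cases}\delta^p,&p<2,\\ \delta^2|\log\delta|,&p=2,\\ \delta^{1+p/2},&p>2.\end{cases}$$

This is the bound in Theorem 1. ∎

### 5.2 Example

One example gives the matching lower bound for all $p$. Each of two incoming roads supplies exactly half the capacity of the outgoing road. The initial queues then stay of the same order of length, and so does the delay of one road with respect to the other.

**Example 3** (two persistent queues). Let $e_1,e_2$ enter a merge $J$. Put

$$\bar r=\frac{2-\sqrt2}{4},\qquad f(\bar r)=f(1-\bar r)=\frac18,\qquad M=\frac{\bar rL}{2},\qquad t_f=\frac L4 .$$

Fix a small $\delta>0$. In the run $\flat$, place vehicles on $e$ at $0,\ell,\dots,\lfloor\delta/\ell\rfloor\ell$. For $1\le i\le M/\ell$, place $a_i$ on $e_1$ and $b_i$ on $e_2$ at

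$$z_{a_i}(0)=-\max\Big\{i\ell,\ \frac{i\ell-10\delta}{\bar r}\Big\},\qquad z_{b_i}(0)=-\max\Big\{i\ell+4\delta,\ \frac{i\ell-10\delta}{\bar r}\Big\}.$$

In the run $\sharp$, exchange the initial values of $z$ for $a_i$ and $b_i$. The mass distribution of $\sharp$ is then the mirror image of that of $\flat$. The rank of $a_i$ on $e$ in $\sharp$ equals that of $b_i$ in $\flat$, up to one unit in case of a tie. Up to time $t_f$, no vehicle leaves $e$, and the last vehicles on $e_1,e_2$ stay in $z<-20\delta$.

**Proposition 2.** *For every small $\delta$, along a sequence $\ell\to0$ these runs satisfy*

$$\sup_{t\le t_f}W_p(t)^p\le C\delta^{p+1},\qquad D_p(t_f)^p\ge c\,\Gamma_p(\delta).$$

*Proof.* We study the run $\flat$, in five steps.

(A) *Slow and fast vehicles.* Consider the line of vehicles on $e_1\cup e$. Call a vehicle *slow* if its gap is less than $2\ell$, and *fast* otherwise. Let $\sigma_\ell$ be the first time at which the gap of a fast vehicle, regarded as a closed interval, meets $[-\delta,\delta/2]$. If this does not happen before $t_f$, put $\sigma_\ell=t_f$.

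A gap satisfies $\dot g=w(g')-w(g)$, where $g'$ is the next gap. So a slow vehicle cannot become fast while the vehicle in front is slow, and a fast vehicle cannot become slow while the vehicle in front is fast. An entry from $e_2$ only splits a gap in two. This has two consequences on the closed interval $[0,\sigma_\ell]$.

(a) The gaps meeting $[-\delta/4,\delta/4]$, and their left limits in time, are less than $2\ell$.

(b) All vehicles ahead of a fast vehicle on $e$ are fast. All vehicles behind a fast vehicle on $e_1$ are fast.

To see (b), argue by induction from the front. Every vehicle on $e$ except the first is slow initially or on entry. It can become fast only after its predecessor has, and then it stays fast. On $e_1$ the initial gaps are nondecreasing towards the rear. A fast vehicle there can become slow only after its predecessor has. It then stays slow until it becomes the head, and the head is slow by (a).

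Pass to a subsequence as in Lemma 2, with $\sigma_\ell\to\sigma$. Write $N_i=N_{e_i}$ in the coordinate $z$, and let $Q_i(t)=N_i(t,0)$ be the mass that has crossed from $e_i$.

(B) *The outgoing road.* For $t<\sigma$ we have $\rho_e\ge1/2$ on $(0,\delta/2)$. So no characteristic issues from the entrance before time $\sigma$. None issues from the exit, where the road is empty. By (F2) and (F3), for $0<t\le\sigma$,

$$N_e(t,x)=\min_y\Big\{(\delta-y)_++\frac{(t-x+y)^2}{4t}\Big\}=\begin{cases}\delta-x,&x\le\delta-t,\\ (t+\delta-x)_+^2/(4t),&x\ge\delta-t.\end{cases}\tag{12}$$

In particular,

$$Q_1+Q_2=\frac{(t-\delta)_+^2}{4t}\in\Big[\frac t4-\frac\delta2,\ \frac t4\Big].\tag{13}$$

(C) *Sharing the merge.* Suppose that $b_j$ crosses at a time not exceeding $\sigma_\ell$. By (P), the last vehicle already on $e$ is at least $\ell$ beyond $J$. By (a), the vehicle that was the head of $e_1$ just before this time is therefore in $z>-\ell$, whereas $z_{b_{j+1}}\le-\ell$. By (4), that vehicle crosses strictly before $b_{j+1}$.

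Thus each interval from the crossing of $b_j$, included, to that of $b_{j+1}$, excluded, contains a crossing from $e_1$. Moreover, $b_1$ cannot cross before time $4\delta$. By (13), a mass $9\delta/16$ has crossed from $e_1$ by then, provided $4\delta\le\sigma$. Hence

$$Q_1-Q_2\ge0\ \text{ on }[0,\sigma],\qquad Q_1-Q_2\ge\tfrac9{16}\delta\ \text{ on }[4\delta,\sigma].\tag{14}$$

For the opposite bound, put $m=\lfloor4\delta/\ell\rfloor+1$. Initially $z_{b_i}>z_{a_{i+m}}$. This inequality persists until $b_i$ crosses, by induction on $i$ and the comparison principle for ODEs. Indeed, $b_i$ follows either $b_{i-1}$ or the last vehicle on $e$. In both cases that vehicle is not behind the one followed by $a_{i+m}$. Hence $Q_1-Q_2\le4\delta$. With (13) and (14),

$$\frac t8-3\delta\le Q_2\le Q_1\le\frac t8+2\delta\qquad\text{on }[0,\sigma].\tag{15}$$

(D) *The queues persist.* On $[0,\sigma]\times[-L,0]$ define

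$$\Phi=\min\Big\{M,\ \frac t8+\bar r|z|+10\delta\Big\},\qquad\Psi=\frac t8+(1-\bar r)|z|-4\delta .$$

The inequalities $\min\{\Phi,\Psi\}\le N_i\le\Phi$ hold at $t=0$ by construction, and at $z=0$ by (15). They hold at $z=-L$ because $N_i=\Phi=M$ there. By (F4) they hold everywhere. Since $20(1-2\bar r)=10\sqrt2>14$, we obtain

$$N_1=N_2=\Phi\qquad\text{for }z\le-20\delta,\ t\le\sigma.\tag{16}$$

Suppose that $\sigma_\ell<t_f$ for infinitely many $\ell$. By (b), the limit density at time $\sigma$ is then at most $1/2$ either on $(\delta/2,\delta)\subset e$, or on the part $z<-\delta$ of $e_1$.

The first alternative contradicts (12), or the initial data if $\sigma=0$. In the second, the mass on $e_1$ within $20\delta$ of $J$ is at most $10.5\,\delta$. But by (15) and (16) this mass is at least $(8+20\bar r)\delta>10.9\,\delta$. Hence $\sigma_\ell=t_f$ for small $\ell$, and (12)–(16) hold up to $t_f$.

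(E) *The two distances.* By (16) and symmetry, the limit densities of $\flat$ and $\sharp$ agree outside the ball of radius $20\delta$ around $J$, and they agree on $e$. It suffices to move a mass at most $40\delta$ by a distance at most $40\delta$. The counts converge uniformly, so

$$\sup_{t\le t_f}W_p(t)^p\le(40\delta)^{p+1}+o(1).$$

Now let $i\ell\to\mu\le t_f/10$. By (15), both $a_i$ and $b_i$ cross before $t_f$. By (14), the mass crossing before $a_i$ is at most $2\mu+o(1)$, and the mass crossing before $b_i$ is at least $2\mu+\delta/2$. By (12), a vehicle that crosses after a mass $\nu$ is found at time $t_f$, in the limit, at

$$Z(\nu)=t_f+\delta-2\sqrt{t_f(\delta+\nu)} .$$

In $\sharp$, the vehicle $a_i$ takes the place of $b_i$. Therefore

$$\liminf_{\ell\to0}D_p(t_f)^p\ge\int_0^{t_f/10}\big(Z(2\mu)-Z(2\mu+\delta/2)\big)^pd\mu\ge c\int_0^{t_f/10}\frac{\delta^p\,d\mu}{(\mu+\delta)^{p/2}}\ge c\,\Gamma_p(\delta).\qquad∎$$

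Choosing $\delta$ so that $C\delta^{p+1}=\varepsilon^p$ gives the lower bound for type II. This completes the proof of Theorem 1.

## 6. Conclusions

For the FtL model (1) on acyclic networks, and under assumption (H), the history of the Wasserstein distance controls the positions of individual vehicles. The single-road identity of [1] survives as a Lipschitz estimate exactly when there is no merge. Otherwise it becomes a Hölder estimate, whose optimal form is given by Theorem 1.

The losses have distinct causes. On networks of type II the loss comes from persistent short queues for $p<2$, and from the tip of a rarefaction fan for $p>2$. At $p=2$ all intermediate scales contribute equally, which produces the logarithm. If a diverge follows a merge, one blocked vehicle can separate two neighbouring platoons by a distance of order one.

We have not treated directed cycles or other velocity laws. For networks that are not trees and have no diverge after a merge, we also leave open whether the exponent improves when the observation time is bounded from below.

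## References

1. Cristiani E, Saladino MC. Comparing comparisons between vehicular traffic states in microscopic and macroscopic first-order models. arXiv:1803.05735.
2. Colombo RM, Rossi E. On the micro-macro limit in traffic flow. *Rend Sem Mat Univ Padova.* 2014;131:217–235.
3. Di Francesco M, Rosini MD. Rigorous derivation of nonlinear scalar conservation laws from follow-the-leader type models via many particle limit. *Arch Ration Mech Anal.* 2015;217:831–871.
4. Forcadel N, Salazar W. Homogenization of second order discrete model and application to traffic flow. *Differential Integral Equations.* 2015;28:1039–1068.
5. Colombo RM, Marson A. A Hölder continuous ODE related to traffic flow. *Proc Roy Soc Edinburgh Sect A.* 2003;133:759–772.
6. Fjordholm US, Mæhlen OH, Ørke MC. The particle paths of hyperbolic conservation laws. arXiv:2306.10885.
7. Dashti M, Duong DL. Stability of particle trajectories of scalar conservation laws and applications in Bayesian inverse problems. arXiv:2307.14536.
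8. Bressan A, Harmon DL, Marconi E. On the Nash equilibrium for a model of traffic flow. arXiv:2610.35772.
9. Cristiani E, Sahu S. On the micro-to-macro limit for first-order traffic flow models on networks. *Netw Heterog Media.* 2016;11:395–413.
10. Cardaliaguet P, Forcadel N. Microscopic derivation of a traffic flow model with a bifurcation. arXiv:2111.07619.
11. Cardaliaguet P. A microscopic derivation of a traffic flow model on a junction with two entry lines. arXiv:2409.01047.
12. Briani M, Cristiani E, Iacomini E. Sensitivity analysis of the LWR model for traffic forecast on large networks using Wasserstein distance. arXiv:1608.00126.
13. Newell GF. A simplified theory of kinematic waves in highway traffic, I–III. *Transp Res B.* 1993;27:281–313.
14. Dafermos CM. *Hyperbolic Conservation Laws in Continuum Physics.* 4th ed. Springer; 2016.
15. Cannarsa P, Sinestrari C. *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control.* Birkhäuser; 2004.
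16. Barles G, Souganidis PE. Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Anal.* 1991;4:271–283.
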